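\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\1}{\mathbf 1}

\title{The Detection Boundary for Expected Shortfall Backtests\\
When the Unreported Value-at-Risk Drifts Slowly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{WY26} backtest Expected Shortfall (ES) without Value-at-Risk (VaR)
forecasts by assuming that the standardized residuals have a constant
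conditional VaR. We quantify how far this assumption can be relaxed. Fix the
location--scale filter and a constant standardized ES report, and let the
residual VaR be bounded below and move by at most \(\nu\) per day on average.
Against iid residuals with a positive continuous density and finite ES, the
smallest detectable under-report has exact order
\(\nu^{3/4}\{\log(1/\nu)\}^{3/8}\) as \(\nu\downarrow0\). Below a small
multiple of this rate, every e-process is almost surely bounded, and the
power of any test exceeds its level by at most \(\nu^{1/20}\), even with
infinitely many observations. Above a large multiple, an explicit e-process
grows exponentially. The two multiples depend on the residual distribution,
but the e-process does not. An infimum of ES betting products stays bounded
up to the larger order \(\nu^{2/3}\), however the bets are chosen. We reach
the optimal order by also betting on VaR exceedances. The logarithmic factor
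comes from the Leighton--Shor theory of random matchings.
\end{abstract}

\section{Introduction}

A regulator who monitors Expected Shortfall (ES) forecasts wants persistent
under-reporting to be detected eventually. The e-backtests of \citet{WWZ26}
serve this purpose when a correct Value-at-Risk (VaR) forecast accompanies
each ES forecast. \citet{WY26} dispense with the VaR forecast. They assume
that the residuals of an AR-GARCH filter have a constant conditional VaR, and
they minimize a product of ES betting factors over the unknown quantities.
The rest of the residual distribution may depend on the past. At the true
filter parameter, their test has asymptotic power one against any constant
under-report of the ES of iid innovations, subject to a report margin and
sufficiently small bets.

A fitted filter is unlikely to make the residual VaR exactly constant. We
therefore ask what can still be detected if the null hypothesis lets this VaR
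travel a distance \(\nu t\) during the first \(t\) days. Because ES is concave
under mixing, days that each respect the report can together resemble a sample
from a distribution that violates it. A moving VaR can thus conceal
under-reporting, and the question is how much.

We find the exact order. Throughout, the filter is fixed, the VaR has a known
lower bound, and the standardized report is a constant \(r\). Under the
alternative, the residuals are iid from a distribution \(F\) with a positive
continuous density and \(\VaR_p(F)<r<\ES_p(F)<\infty\). For small \(\nu\), the
under-report \(\Delta=\ES_p(F)-r\) becomes detectable at the order
\begin{equation}
\label{eq:rate}
\delta_\nu=\nu^{3/4}\{\log(1/\nu)\}^{3/8}.
\end{equation}
Below this order, a mixture of null laws almost reproduces the law of the
entire infinite sequence, so longer monitoring does not help. Above it, a
single e-process grows exponentially. Remark~4 of \citet{WY26} extends their
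infimum to general families of VaR paths. We show that this extension does
not reach \eqref{eq:rate}, even if each candidate path has its own bets.
Table~\ref{tab:summary} collects the results.

\begin{table}[!htbp]
\centering
\caption{Detecting an under-report \(\Delta\) with a fixed filter and iid
innovations.}
\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
Residual VaR & Statistic & Behaviour & Source\\
\midrule
Constant & Infimum of ES products & Power one for \(\Delta>0\) & WY26\\
Drift \(\nu\) & Infimum of ES products & Bounded if \(\Delta\le c\nu^{2/3}\)
 & Proposition~\ref{prop:products}\\
Drift \(\nu\) & The e-process \eqref{eq:M} & Diverges if \(\Delta\ge C\delta_\nu\)
 & Proposition~\ref{prop:power}\\
Drift \(\nu\) & Any e-process & Bounded if \(\Delta\le c\delta_\nu\)
 & Proposition~\ref{prop:lower}\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.93\linewidth}{\emph{Notes:} WY26 is Proposition~5 of \citet{WY26}.
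The other rows hold for small \(\nu\), under the conditions of
Section~\ref{sec:setting}.}
\end{table}

The closest earlier work is \citet{WY26}, which has no drift. Betting on
identification functions and taking an infimum over nuisance values both
appear in \citet{CLZ24}. \citet{OD26} study sample sizes for ES e-backtests
with a correct VaR forecast, and \citet{RR26} study optimal growth rates for
iid composite nulls. Variation budgets are familiar from nonstationary
optimization \citep{BGZ15}, and \(2/3\) is the usual exponent for tracking a
sequence of bounded variation under squared error \citep{BW19}. We know of no
earlier detection boundary for ES under a drifting VaR.

Our lower bound uses the classical principle that an alternative close to a
mixture of nulls cannot be tested \citep{K55}; see \citet{RRLK22} for related
obstructions in sequential testing. It repeatedly splits a distribution into
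conditional distributions, in the manner of \citet{AM95}. The quantiles
attainable by a single splitting are characterized by \citet{BD11},
\citet{YZ24} and \citet{KW24}. Here the splitting must continue indefinitely
while the quantile moves slowly, although each observation reveals something
about it. Both of our bounds rely on the matching theorems of \citet{S86},
\citet{RT88} and \citet{LS89}.

Section~\ref{sec:setting} states the hypotheses. Section~\ref{sec:upper}
constructs the e-process, and Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:conclusion} lists open questions. All proofs are in
Appendix~\ref{app:proofs}.

\section{A drifting residual VaR}
\label{sec:setting}

\subsection{The null hypothesis}

Fix \(p\in(0,1)\) and put \(q=1-p\). Let \(\VaR_p\) denote the lower
\(p\)-quantile, and write \(\phi_z(x)=z+(x-z)_+/q\). By \citet{RU02}, every
distribution \(Q\) satisfies
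\begin{equation}
\label{eq:RU}
\ES_p(Q)=\min_{z\in\mathbb R}\int\phi_z\,\mathrm dQ,
\quad\text{and the minimum is attained at }z=\VaR_p(Q).
\end{equation}
The ES e-statistic of \citet{WWZ26} is
\(e_p^{\mathrm{ES}}(x,r,z)=1+\{\phi_z(x)-r\}/(r-z)\) for \(z<r\).

Monitoring takes place on days \(t=1,2,\ldots\), and earlier data are treated
as fixed. A given filter, such as an AR-GARCH recursion at a parameter
\(\theta_0\), computes a location \(\mu_t\) and a scale \(\sigma_t>0\) from
past losses. The residual of the loss \(L_t\) is
\(Z_t=(L_t-\mu_t)/\sigma_t\), and the ES forecast is \(\mu_t+\sigma_tr\).
Losses and residuals determine each other and generate the same filtration
\((\mathcal F_t)\), so we work with residuals. Fix \(\underline z<r\) and
\(\nu\in(0,1)\), and write \(\TV(z_1,\ldots,z_t)=\sum_{s=2}^t|z_s-z_{s-1}|\).

\begin{definition}
The set \(\mathcal Z_t(\nu)\) of \emph{feasible paths} consists of all
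\(z\in[\underline z,r]^t\) with \(\TV(z_1,\ldots,z_s)\le\nu s\) for every
\(s\le t\).
\end{definition}

The null hypothesis is the set of laws under which, almost surely,
\[
H_0(\nu):\qquad
\ES_p(Z_t\mid\mathcal F_{t-1})\le r,\qquad
\bigl(\VaR_p(Z_s\mid\mathcal F_{s-1})\bigr)_{s\le t}\in\mathcal Z_t(\nu),
\qquad t\ge1.
\]
The conditional distributions may have atoms and may depend on the past.

\begin{remark}
The lower bound \(\underline z\) is mild. If the residuals have conditional
mean zero and variance one, Cantelli's inequality permits
\(\underline z=-\sqrt{q/p}\).
\end{remark}

\subsection{The alternative}

Under \(\Pp_F\), the residuals are iid with distribution \(F\). We always
assume that
\begin{equation}
\label{eq:F}
F\text{ has a positive continuous density }f\text{ on }\mathbb R,
\qquad
\underline z<z_0<r<\ES_p(F)<\infty,
\end{equation}
where \(z_0=\VaR_p(F)\). Normal and Student \(t_3\) innovations are examples.
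We write \(\Delta=\ES_p(F)-r\).

The letters \(c\) and \(C\) denote positive constants that may change between
occurrences. These constants, those implicit in \(\asymp\), and the meaning of
``sufficiently small'' depend only on \(F\), \(p\) and \(\underline z\).

\section{An e-process that also bets on VaR exceedances}
\label{sec:upper}

\subsection{Construction and validity}

Let \(\widehat F_t\) be the empirical distribution function of
\(Z_1,\ldots,Z_{t-1}\), and let \(\widehat z_t\) be the point of
\([\underline z,r]\) nearest to \(\VaR_p(\widehat F_t)\). On the first day,
take \(\widehat F_1\equiv p\) and \(\widehat z_1=r\). Set
\(\beta=200+\nu^{-1/4}\{\log(1/\nu)\}^{3/8}\) and \(S_0=0\), and define
\begin{equation}
\label{eq:S}
b_t=\frac{200\,S_{t-1}}{\beta^2-S_{t-1}^2},
\qquad
S_t=S_{t-1}+\1\{Z_t>\widehat z_t\}-q-b_t.
\end{equation}
The variable \(S_t\) records the recent surplus of exceedances, and the
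predictable term \(b_t\) pulls it toward zero. Lemma~\ref{lem:S} shows that
\(|S_t|<\beta\) and \(|b_t|\le2\) on every path.

For an integer \(B\ge1\) and a candidate \(z\in[\underline z,r]\), put
\[
\kappa_t(z)=\frac{z-\widehat z_t}{q}-B\{\widehat F_t(z)-p+b_t\},
\qquad
\xi_t^B(z)=\phi_z(Z_t)-r+\kappa_t(z)\{\iota_t(z)-q\}.
\]
Here \(\iota_t(z)=\1\{Z_t>z\}\) if \(\kappa_t(z)\ge0\), and
\(\iota_t(z)=\1\{Z_t\ge z\}\) otherwise. The term \(\phi_z(Z_t)-r\) is the
usual ES bet. The other term stakes \(\kappa_t(z)\) on an exceedance of the
candidate VaR. We have \(\xi_t^B(z)\ge-m_B\), where
\(m_B=(r-\underline z)(1+1/q)+3B\). Define \(M_0=1\) and
\begin{equation}
\label{eq:M}
M_t=\sum_{B=1}^\infty\sum_{j=1}^\infty2^{-B-j}
\inf_{z\in\mathcal Z_t(\nu)}\prod_{s=1}^t
\left\{1+\frac{\xi_s^B(z_s)}{2^jm_B}\right\}.
\end{equation}
This statistic uses only the residuals and the numbers
\(p,r,\underline z,\nu\).

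\begin{proposition}
\label{prop:valid}
The process \((M_t)\) is an e-process for \(H_0(\nu)\): under every null law,
its expectation at any finite stopping time is at most one. In particular,
\(P(\sup_tM_t\ge1/\alpha)\le\alpha\) for \(P\in H_0(\nu)\) and
\(\alpha\in(0,1)\).
\end{proposition}

The proof is in Appendix~\ref{app:upper}.

\subsection{Power}

\begin{proposition}
\label{prop:power}
Assume \eqref{eq:F}. There is \(C>0\) such that, if \(\nu\) is sufficiently
small and \(\Delta\ge C\delta_\nu\), then
\[
\liminf_{t\to\infty}\frac1t\log M_t>0\qquad\Pp_F\text{-almost surely}.
\]
If also \(\int x_+^2\,\mathrm dF(x)<\infty\), the lower limit is at least
\(c\Delta^2\).
\end{proposition}

The proof is in Appendix~\ref{app:upper}. It shows that a candidate path can
reduce the average of \(\xi_t^B\) in two ways. The path can follow the surplus
\(S_t\), which is worth at most a multiple of \(\beta\nu\) per day. It can
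also weave between individual observations to distort its own exceedance
count. A matching theorem limits this distortion to the order
\(\nu^{1/2}\{\log(1/\nu)\}^{3/4}\) per day, and the stake \(b_t\) on it is
typically of order \(1/\beta\). Our choice of \(\beta\) makes both losses of
order \(\delta_\nu\).

\section{The cost of a drifting VaR}
\label{sec:lower}

\subsection{A lower bound for all tests}

Neither the power of \(\nu\) nor the power of the logarithm in
Proposition~\ref{prop:power} can be improved.

\begin{proposition}
\label{prop:lower}
Assume \eqref{eq:F}. There is \(c>0\) such that the following statements hold
if \(\nu\) is sufficiently small and \(\Delta\le c\delta_\nu\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every event \(A\in\sigma(Z_1,Z_2,\ldots)\) satisfies
\[
\Pp_F(A)\le\sup_{P\in H_0(\nu)}P(A)+\nu^{1/20}.
\]
\item Every e-process for \(H_0(\nu)\) has a finite supremum over time,
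\(\Pp_F\)-almost surely.
\end{enumerate}
\end{proposition}

The proof is in Appendices~\ref{app:hiding} and~\ref{app:lower}. It builds a
hidden state whose conditional distributions average exactly to \(F\) on each
day. A rare state with a relatively high VaR conceals the under-report. The
posterior probability of that state fluctuates, which would ordinarily force
the VaR of the other states to move quickly. We cancel these fluctuations with
states whose VaR weaves between the observations.

\begin{remark}
The bound covers tests designed with knowledge of \(F\). It also holds for any
larger null, including one in which the AR-GARCH parameter is unknown. The
null laws in the proof have conditional VaR within \(C\nu^{1/4}\) of \(z_0\).
Hence a report margin \(\varepsilon<\ES_p(F)-z_0\), as imposed by
\citet{WY26}, does not change the conclusion once \(\nu\) is small enough.
\end{remark}

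\subsection{A larger lower bound for ES betting products}

Applying Remark~4 of \citet{WY26} to the feasible paths gives the statistic
\[
\widetilde M_t(\lambda)=
\inf_{\substack{z\in\mathcal Z_t(\nu)\\ z_1,\ldots,z_t<r}}\
\prod_{s=1}^t\{1-\lambda_s+\lambda_se_p^{\mathrm{ES}}(Z_s,r,z_s)\}.
\]
They use a common bet \(\lambda_s\in[0,q]\). We allow any Borel function
\(\lambda_s\in[0,1]\) of \(Z_1,\ldots,Z_{s-1}\) and \(z_1,\ldots,z_s\).

\begin{proposition}
\label{prop:products}
Assume \eqref{eq:F}. There is \(c>0\) such that, if \(\nu\) is sufficiently
small and \(\Delta\le c\nu^{2/3}\), then every such betting rule satisfies
\(\sup_t\widetilde M_t(\lambda)<\infty\), \(\Pp_F\)-almost surely.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. For small \(\nu\), the range
\(C\delta_\nu\le\Delta\le c\nu^{2/3}\) is nonempty. In this range, \(M_t\)
grows exponentially while every \(\widetilde M_t(\lambda)\) stays bounded.

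\section{Conclusion}
\label{sec:conclusion}

In the setting of Section~\ref{sec:setting}, allowing the residual VaR a small
drift \(\nu\) makes under-reports of order \(\nu^{3/4}\{\log(1/\nu)\}^{3/8}\)
permanently undetectable. Sufficiently large multiples of this amount are
detected by combining ES bets with bets on the exceedances of each candidate
VaR path.

We have not identified the leading constant or tuned \eqref{eq:M} for samples
of practical size. Like Proposition~5 of \citet{WY26}, our power result holds
the filter fixed. Whether the same order is attainable when the AR-GARCH
parameter is also profiled remains open.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Exceedance counts along paths}

Write \(A_N=N^{1/2}(\log N)^{3/4}\). We use two published results on
independent uniform points in the unit square.
\begin{enumerate}[label=(M\arabic*)]
\item Except with probability at most \(C/N\), the empirical measure of \(N\)
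points can be coupled with Lebesgue measure so that no mass moves farther than
\(CA_N/N\). This is the theorem of \citet{LS89}, in the form given by
\citet[Theorem~1.1]{GS15}.
\item Take two independent samples of \(N\) points. Allow a point of the first
sample to be matched only with a point of the second sample above it and to
its right. For large \(N\), a maximum matching leaves at least \(cA_N\) points
of the first sample unmatched in expectation \citep{S86,RT88}.
\end{enumerate}
For iid uniform variables \(V_1,V_2,\ldots\) on \([0,1]\) and
\(g\in[0,1]^N\), put
\[
D_N(g)=\sum_{j=1}^N\bigl(\1\{V_j\le g_j\}-g_j\bigr).
\]
By taking limits in \(g\), the uniform upper bounds below remain valid when
any of the inequalities \(V_j\le g_j\) are made strict.

\begin{lemma}
\label{lem:disc}
\begin{enumerate}[label=\textup{(\alph*)}]
\item For \(N\ge2\), except with probability at most \(C/N\), all
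\(g\in[0,1]^N\) satisfy \(|D_N(g)|\le CA_N\{1+\TV(g)\}\).
\item For large \(N\), there is a Borel function \(G\) of
\((V_1,\ldots,V_N)\) with finitely many values, all monotone vectors in
\([0,1]^N\), such that \(\E D_N(G)\asymp A_N\).
\end{enumerate}
\end{lemma}

\begin{proof}
Order \(N\) uniform points \((T_j,V_j)\) so that \(T_1<\cdots<T_N\). The
\(V_j\) are then iid uniform.

(a) By the Dvoretzky--Kiefer--Wolfowitz inequality,
\(\max_j|T_j-j/N|\le(N^{-1}\log N)^{1/2}\) except with probability at most
\(2/N^2\). Combined with (M1), this couples Lebesgue measure with the uniform
measure on the points \(((j-\tfrac12)/N,V_j)\), with displacements at most
\(R=CA_N/N\). The two measures of \(\{(x,y):y\le g_{\lceil Nx\rceil}\}\)
differ by \(|D_N(g)|/N\). Mass that enters or leaves this set starts within
distance \(R\) of a staircase curve of length \(1+\TV(g)\). That neighborhood
has area at most \(2R\{1+\TV(g)\}+\pi R^2\), which proves (a).

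(b) By the deficiency form of Hall's theorem, the unmatched number in (M2) is
at most the largest difference between the two sample counts on a finite union
of upper right quadrants. The complement of such a union is the region below a
nonincreasing function \(\varphi:[0,1]\to[0,1]\). The triangle inequality
gives
\[
\E\sup_\varphi\Bigl|\sum_{j}\1\{V_j<\varphi(T_j)\}-N\int_0^1\varphi\Bigr|
\ge cA_N.
\]
The quantity \(|N^{-1}\sum_j\varphi(T_j)-\int\varphi|\) is at most the
Kolmogorov--Smirnov statistic of the \(T_j\), whose mean is \(O(N^{-1/2})\).
Thus \(\E\sup_g|D_N(g)|\ge cA_N\) for large \(N\), with the supremum over
monotone \(g\). The variables \(\sup_gD_N(g)\) and \(\sup_g\{-D_N(g)\}\) are
nonnegative, and the reflection \((V,g)\mapsto(1-V,1-g)\) shows that they have
the same law. Hence \(\E\sup_gD_N(g)\ge cA_N\).

Rounding the coordinates of \(g\) up to multiples of \(1/N\) lowers \(D_N(g)\)
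by at most one. Let \(G\) maximize \(D_N\) over the monotone vectors on this
grid. Then \(\E D_N(G)\ge cA_N\), and (a) gives the reverse bound.
\end{proof}

\subsection{Validity and power of the e-process}
\label{app:upper}

\begin{lemma}
\label{lem:S}
On every path, \(|S_t|\le\beta-50\) and \(|b_t|\le2\). Under \(\Pp_F\), almost
surely, \(\limsup_tt^{-1}\sum_{s\le t}|b_s|^3\le C\beta^{-3}\).
\end{lemma}

\begin{proof}
For \(|y|<\beta\), write \(u=(\beta-y)^{-1}\), \(v=(\beta+y)^{-1}\) and
\(b(y)=100(u-v)\), so that \(b_t=b(S_{t-1})\). If \(0\le y\le\beta-50\), then
\(0\le b(y)\le2\). If also \(y\ge\beta-51\), then
\(b(y)\ge100/51-100/\beta\ge1\). The function \(b\) is odd, and
\(\widehat I_t=\1\{Z_t>\widehat z_t\}-q\) lies in \([-1,1]\). The first two
claims follow by induction.

Let \(W(y)=u+v\). Since \(4uv=2W/\beta\), we have
\(bW'=100(W^3-2W^2/\beta)\). Each step of \(S\) has size at most \(3\). Along
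such a step, \(W''=2(u^3+v^3)\) is at most \(3W(S_{t-1})^3\). Taylor's formula
gives, with \(W\) and \(W'\) on the right evaluated at \(S_{t-1}\),
\[
W(S_t)-W(S_{t-1})\le W'\widehat I_t-86W^3+200W^2/\beta
\le W'\widehat I_t-W^3+C\beta^{-3}.
\]
Under \(\Pp_F\), we have \(\widehat z_t\to z_0\), so the conditional mean of
\(\widehat I_t\) tends to zero. The strong law for bounded martingale
differences shows that the time average of \(W'(S_{t-1})\widehat I_t\) tends
to zero. Summing the inequality and using \(|b|\le100W\) proves the last
claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Each product in \eqref{eq:M} is a semialgebraic function of the residuals and
the candidate path, and \(\mathcal Z_t(\nu)\) is a polytope. Its infimum is
therefore semialgebraic in the residuals, and in particular Borel.

Under a null law, let \(z_t\) be the true conditional VaR. By \eqref{eq:RU},
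\(\phi_{z_t}(Z_t)-r\) has nonpositive conditional mean. So does
\(\kappa_t(z_t)\{\iota_t(z_t)-q\}\), because \(\kappa_t(z_t)\) is predictable
and
\[
P(Z_t>z_t\mid\mathcal F_{t-1})\le q\le P(Z_t\ge z_t\mid\mathcal F_{t-1}).
\]
Each product along the true path is thus a positive supermartingale starting
at one. This path is feasible, so the weighted sum of these supermartingales
dominates \(M_t\). Optional stopping and Ville's inequality complete the
proof.
\end{proof}

\begin{lemma}
\label{lem:weighted}
Let \(U_s=F(Z_s)\), let \(\bar f\) be the maximum of \(f\) on
\([\underline z,\ES_p(F)]\), and let \(\nu\le1/2\). Under \(\Pp_F\), almost
surely,
\[
\limsup_{t\to\infty}\frac1t
\sup_{\substack{g\in[0,1]^t\\\TV(g)\le\bar f\nu t}}
\Bigl|\sum_{s=1}^tb_s\bigl(\1\{U_s\le g_s\}-g_s\bigr)\Bigr|
\le C\Bigl(\frac{\sqrt\nu}{\beta}+\nu\Bigr)\{\log(1/\nu)\}^{3/4}.
\]
\end{lemma}

\begin{proof}
Fix \(N\ge2\) and divide an iid uniform sequence into blocks of length \(N\).
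The limiting proportion of blocks on which Lemma~\ref{lem:disc}(a) fails is at
most \(C/N\), and each contributes at most \(N\) to the discrepancy. Hence,
almost surely and uniformly in \(g\in[0,1]^m\),
\begin{equation}
\label{eq:blocks}
|D_m(g)|\le CA_N\{m/N+\TV(g)\}+o(m),\qquad m\to\infty.
\end{equation}

Fix \(y\in(0,2)\). Since \(b_s\) is predictable, the variables \(U_s\) on the
days with \(b_s>y\) form an iid uniform sequence. If there are finitely many
such days, we extend the sequence with independent uniforms. By
Lemma~\ref{lem:S}, these days have upper density at most
\(\varrho(y)=\min\{1,C(\beta y)^{-3}\}\). Restricting \(g\) to them does not
increase its variation. Applying \eqref{eq:blocks} with
\(N=2+\lfloor\varrho(y)/\nu\rfloor\) gives
\[
\limsup_t\frac1t\sup_g\Bigl|\sum_{s\le t:\,b_s>y}
\bigl(\1\{U_s\le g_s\}-g_s\bigr)\Bigr|
\le C\nu A_N
\le C\bigl\{\nu+\sqrt{\nu\varrho(y)}\bigr\}\{\log(1/\nu)\}^{3/4}.
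\]
The same holds for the days with \(b_s<-y\). Now write
\(b_s=\int_0^2(\1\{b_s>y\}-\1\{b_s<-y\})\,\mathrm dy\). The normalized suprema
are at most one, so Fubini's theorem and the reverse Fatou lemma allow us to
integrate these bounds. Finally,
\(\int_0^2\sqrt{\varrho(y)}\,\mathrm dy\le C/\beta\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Fix an integer \(B\) such that \(qBf\ge1\) on \([\underline z,\ES_p(F)]\). For
\(z\in[\underline z,r]\), write
\[
I_s=\1\{Z_s>z_0\}-q,\qquad J_s=\iota_s(z)-q,\qquad h=F(z)-p.
\]
With either convention for \(\iota_s\),
\[
\phi_z(Z_s)+\frac{(z-z_0)J_s}{q}
=z_0+\frac{(Z_s-z_0)\iota_s(z)}{q}
=\phi_{z_0}(Z_s)-\frac{(Z_s-z_0)(I_s-J_s)}{q}.
\]
If \(I_s-J_s=1\), then \(z_0<Z_s\le z\). If \(I_s-J_s=-1\), then
\(z\le Z_s\le z_0\). Since \(|z-z_0|\le qB|h|\), the last fraction is always
at most \(Bh(I_s-J_s)\). Almost surely, \(\widehat z_s\to z_0\) and
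\(\widehat F_s\to F\) uniformly. Therefore, uniformly in \(z\),
\begin{equation}
\label{eq:pathwise}
\xi_s^B(z)\ge\phi_{z_0}(Z_s)-r-B(hI_s+b_sJ_s)-o(1),\qquad s\to\infty.
\end{equation}

The conditional probability that \(I_s\ne\widehat I_s\) tends to zero, so this
happens on only \(o(t)\) of the first \(t\) days. Take a feasible path, use
\(z=z_s\) on day \(s\), and put \(g_s=F(z_s)\). Then
\(\TV(g)\le\bar f\nu t\). On days with \(I_s=\widehat I_s\), the recursion
\eqref{eq:S} gives
\[
hI_s+b_sJ_s=(g_s-p)(S_s-S_{s-1})-b_s\bigl(\1\{U_s\le g_s\}-g_s\bigr),
\]
where the inequality in the indicator is strict if \(\kappa_s(z_s)<0\).
Summation by parts bounds the sum of the first terms by
\(\beta(1+\bar f\nu t)\). Lemma~\ref{lem:weighted} bounds the sum of the
second terms. Since \(\E_F\phi_{z_0}(Z_s)-r=\Delta\), inequality
\eqref{eq:pathwise} yields
\[
\liminf_t\frac1t\inf_{z\in\mathcal Z_t(\nu)}\sum_{s=1}^t\xi_s^B(z_s)
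\ge\Delta-C\beta\nu-C\Bigl(\frac{\sqrt\nu}\beta+\nu\Bigr)\{\log(1/\nu)\}^{3/4}
\ge\Delta-C\delta_\nu.
\]
This is at least \(\Delta/2\) when the constant in the proposition is large
enough.

We have \(|\xi_s^B(z)|\le Y_s:=m_B+(Z_s-\underline z)_+/q\), and \(Y_s\) is
integrable. Also, \(\log(1+y)\ge y-\min\{y^2,|y|\}\) for \(y\ge-1/2\). Keeping
one term of \eqref{eq:M} and writing \(\lambda=2^{-j}/m_B\), we obtain
\[
\liminf_t\frac1t\log M_t
\ge\lambda\Bigl(\frac\Delta2-\E_F\min\{\lambda Y_1^2,Y_1\}\Bigr).
\]
By dominated convergence, the right side is positive for large \(j\). If
\(\E_FY_1^2<\infty\), take the largest available
\(\lambda\le\Delta/(4\E_FY_1^2)\). Since \(\Delta\le\ES_p(F)-z_0\), this
choice satisfies \(\lambda\ge c\Delta\), and the right side is at least
\(c\Delta^2\).
\end{proof}

\subsection{Concealing an under-report}
\label{app:hiding}

Write \(x(u)=F^{-1}(u)\). Both \(x\) and its inverse are Lipschitz near \(p\)
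and \(z_0\), respectively. Fix a closed interval in \((0,1)\) with \(p\) in
its interior. Outside this interval, the integrable functions \(1\),
\(\1_{(p,1)}\) and \((x-z_0)_+\) are linearly independent. There are therefore
bounded functions \(\psi\) and \(\chi\), vanishing on the interval, with
\begin{equation}
\label{eq:tilts}
\begin{aligned}
\int_0^1\psi&=0,&\qquad\int_p^1\psi&=1,&\qquad\int_p^1(x-z_0)\psi&=0,\\
\int_0^1\chi&=0,&\int_p^1\chi&=0,&\int_p^1(x-z_0)\chi&=q.
\end{aligned}
\end{equation}
We use \(\psi\) to adjust the VaR and \(\chi\) to adjust the ES.

\begin{lemma}
\label{lem:epoch}
There are \(c,C>0\) with the following property. Let \(\tau>0\) be
sufficiently small, \(n=\lceil\tau^{-9/16}\rceil\) and
\(\Delta\le c\delta_\tau\). Then there are random elements
\(\omega,Z_1,\ldots,Z_n\) such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(Z_1,\ldots,Z_n\) are iid with distribution \(F\);
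\item given \((\omega,Z_1,\ldots,Z_{t-1})\), the ES of \(Z_t\) is at most
\(r\), and its VaR \(z_t\) satisfies \(|z_t-z_0|\le C\tau^{1/4}\);
\item \(\mathcal V=\TV(z_0,z_1,\ldots,z_n,z_0)\) satisfies
\(\E\mathcal V\le C\tau n\).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: parameters.}
Let \(N=\lceil\tau^{-1/40}\rceil\), take \(G\) from
Lemma~\ref{lem:disc}(b), and set
\begin{gather*}
a=\frac{\E D_N(G)}N,\qquad K=N^2,\qquad\gamma=\sqrt{\tau N},\qquad
\eta=K\gamma,\qquad\epsilon=\frac{\gamma a}{100\eta},\\
h_*=\sqrt{\frac{\tau}{\gamma a}},\qquad
\pi_*=\frac{\gamma a}{100h_*},\qquad
\Gamma=\frac1q\int_p^{p+h_*}\{x(u)-z_0\}\,\mathrm du.
\end{gather*}
As \(\tau\downarrow0\),
\begin{equation}
\label{eq:orders}
\gamma a\asymp\tau^{1/2}\{\log(1/\tau)\}^{3/4},\qquad
\eta\asymp\tau^{7/16},\qquad
\Gamma\asymp h_*^2,\qquad
\pi_*\Gamma\asymp\sqrt{\tau\gamma a}\asymp\delta_\tau.
\end{equation}
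Moreover, \(\epsilon\to0\), \(\pi_*\to0\), \(Ka^2\ge cN\), and
\(\eta\le h_*\le\tau^{1/4}\) for small \(\tau\). Choose the constant in the
lemma so that \(\Delta\le\pi_*\Gamma/2\). In particular, \(\Delta\le\eta\).

\emph{Step 2: the public process.}
Divide \((p-\eta,p]\) into the strips
\(\Sigma_k=(p-k\gamma,p-(k-1)\gamma]\), \(1\le k\le K\). Each strip has a
register of \(N-1\) marks in \([0,1]\). Initially, all marks are iid uniform.
Each day produces a pair \((U,V)\), and the residual is \(x(U)\). The
\emph{public history} consists of the initial registers and all earlier pairs.

A number \(\vartheta\in[0,1/2]\) is computed each day from the public history,
by a rule given in Step~6. It determines the following \emph{reference law}
for \((U,V)\). The variable \(U\) is uniform on \((0,1)\). If
\(U\in\Sigma_k\), then with probability \(\vartheta\) we let \(V\) be the
relative position \((U-p+k\gamma)/\gamma\). In all other cases, \(V\) is an
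independent uniform. When \(U\in\Sigma_k\), register \(k\) receives the mark
\(V\) and drops its oldest mark.

Under the reference law, \(V\) is uniform given the public history and the
strip containing \(U\). The marks held on any fixed day are therefore iid
uniform.

\emph{Step 3: hidden states.}
The hidden states are \(0\), \(*\), and the \emph{strip states}
\(i=(k,j,g)\), where \(1\le k\le K\), \(1\le j\le N\), and \(g\) is a value of
\(G\). Denote the set of strip states by \(\mathcal S\). Let
\(P_j(g\mid v_1,\ldots,v_j)\) be the probability that \(G=g\) when its first
\(j\) arguments are fixed and the others are iid uniform. For \(i=(k,j,g)\),
let \(v\) be the latest \(j-1\) marks of register \(k\), in order of arrival,
and define
\[
\pi_i=\frac{P_{j-1}(g\mid v)}{4KN},\qquad
\rho_i(y)=\frac{P_j(g\mid v,y)}{P_{j-1}(g\mid v)},\qquad
a_i=\int_0^{g_j}\rho_i(y)\,\mathrm dy-g_j.
\]
Take \(\rho_i\equiv1\) if \(\pi_i=0\). Each \(\rho_i\) is a probability
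density, and \(\sum_{\mathcal S}\pi_i=1/4\). For every \(k\) and almost every
\(y\),
\begin{equation}
\label{eq:balance}
\sum_{j,g}\pi_{(k,j,g)}\{\rho_{(k,j,g)}(y)-1\}=0.
\end{equation}
Put
\[
h_i=-k\gamma+\gamma g_j,\quad d_i=h_i+\vartheta\gamma a_i,\quad e_i=-\Delta
\quad(i\in\mathcal S),\qquad
d_*=h_*,\quad e_*=\Gamma-\Delta.
\]
For a strip state, both \(h_i\) and \(d_i\) lie in
\([-k\gamma,-(k-1)\gamma]\).

For \(i\ne0\), let \(\zeta_i=d_i\psi(U)+e_i\chi(U)\). Let
\(\tilde\rho_i=\rho_i(V)\) if \(i\) is a strip state and \(U\) lies in its
strip, and let \(\tilde\rho_i=1\) otherwise. In state \(i\), the pair
\((U,V)\) has density
\[
\ell_i=\tilde\rho_i(1+\zeta_i)=\tilde\rho_i+\zeta_i
\]
with respect to the reference law. The two expressions agree because
\(\zeta_i\) vanishes on the strips.

We shall maintain weights \(w_i\), determined by the public history, with
\begin{equation}
\label{eq:tolerance}
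|w_i-\pi_i|\le\epsilon\pi_i\quad(i\in\mathcal S),\qquad
|w_*-\pi_*|\le\pi_*/2,\qquad
w_0=1-\sum_{i\ne0}w_i.
\end{equation}
Thus \(w_0\ge2/3\). The density in state \(0\) is
\(\ell_0=1-w_0^{-1}\sum_{i\ne0}w_i(\ell_i-1)\), so that
\begin{equation}
\label{eq:mixture}
\sum_iw_i\ell_i=1.
\end{equation}
On the strips, \eqref{eq:balance} and \eqref{eq:tolerance} give
\(|\ell_0-1|\le w_0^{-1}\epsilon\sum_{\mathcal S}\pi_i(\tilde\rho_i+1)
\le\epsilon\). Off the strips, \(\ell_0=1+d_0\psi(U)+e_0\chi(U)\), where
\[
w_0d_0=-\sum_{i\ne0}w_id_i,\qquad w_0e_0=-\sum_{i\ne0}w_ie_i.
\]
We have \(-\sum_{\mathcal S}w_id_i=\{1/8+o(1)\}\eta\) and
\(w_*h_*\le\gamma=o(\eta)\). Hence \(0<d_0<\eta\), and \(\ell_0=1+o(1)\)
uniformly. All the \(\ell_i\) are therefore probability densities for small
\(\tau\). Put \(h_0=d_0\).

\emph{Step 4: VaR and ES in each state.}
In every state, each strip has probability \(\gamma\), and \(U\) has a
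positive density. In a strip state, the density of \(U\) on its own strip is
\(1-\vartheta+\vartheta\rho_i(y)\) at relative position \(y\). Thus
\eqref{eq:tilts} gives
\[
\Pp_i(U\le p+h_i)=p+h_i+\vartheta\gamma a_i-d_i=p,\qquad i\in\mathcal S.
\]
For \(i\in\{0,*\}\), the point \(p+h_i\) lies above all strips, and the
probability is \(p+h_i-d_i=p\). The VaR in state \(i\) is therefore
\(x(p+h_i)\), which is within \(C\tau^{1/4}\) of \(z_0\).

The strips lie below \(p\), so \eqref{eq:tilts} also gives
\begin{equation}
\label{eq:score}
\E_i\,\phi_{z_0}(x(U))=\ES_p(F)+e_i\qquad\text{for every state }i.
\end{equation}
For strip states, \(e_i=-\Delta\). For state \(0\), the inequality
\(w_*\Gamma\ge\pi_*\Gamma/2\ge\Delta\) gives
\(w_0e_0=(1-w_0)\Delta-w_*\Gamma\le-w_0\Delta\). In these states,
\eqref{eq:score} is at most \(r\), and so is the ES by \eqref{eq:RU}. In state
\(*\), the density of \(U\) is one on \((p,p+h_*)\), and
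\(\Pp_*(U>p+h_*)=q\). Its ES is
\begin{equation}
\label{eq:star}
\E_*\,\phi_{x(p+h_*)}(x(U))=\E_*\,\phi_{z_0}(x(U))-\Gamma=r.
\end{equation}

\emph{Step 5: dynamics.}
Start with \(w_i=\pi_i\) for \(i\ne0\), and draw the hidden state from \(w\).
Each day, draw \((U,V)\) from the density of the current state. If the state
has conditional law \(w\) given the public history, then \eqref{eq:mixture}
shows that \((U,V)\) has the reference law. The posterior weights are
\(w_i\ell_i\). We then make two moves.

The first is an \emph{advance}. If \(U\in\Sigma_k\), each state \((k,j,g)\)
with \(j<N\) becomes \((k,j+1,g)\). Each state \((k,N,g)\) becomes
\((k,1,G')\), where \(G'\) is an independent copy of \(G\). Other states are
unchanged. By the definition of \(\rho_i\), this transition maps the vector
\((\pi_i\tilde\rho_i)_{i\ne0}\) to the vector \(\pi'\) computed from the
updated registers, with \(\pi'_*=\pi_*\). Let \(w'\) be the image of
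\((w_i\ell_i)\).

The second is a \emph{repair}. It applies to each \(i\ne0\) for which
\((w_i',\pi_i')\) violates \eqref{eq:tolerance}. If \(w_i'>\pi_i'\), state
\(i\) moves to \(0\) with probability \((w_i'-\pi_i')/w_i'\). If
\(w_i'<\pi_i'\), state \(0\) moves to \(i\) with probability
\((\pi_i'-w_i')/w_0'\). These moves are simultaneous. They are well defined
because \(w_0'\ge1/2\) and \(\sum_{i\ne0}\pi_i'\le1/2\). Each repaired weight
becomes \(\pi_i'\), so \eqref{eq:tolerance} holds on the next day.

By induction, the public process follows the reference law, which proves (i).
To realize the construction, draw \(U\) first from its marginal law in the
current state. Draw \(V\) given \(U\), and then both moves, using independent
uniform seeds. Let \(\omega\) comprise all these seeds, the initial registers
and the initial state. Given \(\omega\), the earlier residuals determine the
current state and the public history. The next residual has the conditional
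law studied in Step~4, which proves (ii).

\emph{Step 6: holding the VaR of state \(0\) fixed.}
Put \(\widehat h=4\sum_{\mathcal S}\pi_ih_i\) and
\(\widehat a=4\sum_{\mathcal S}\pi_ia_i\). Each is an average of \(K\)
independent terms, one for each register. The terms range over intervals of
length \(\gamma\) and \(2\), respectively. The means do not depend on the day,
and
\[
\E\widehat a=\frac1N\sum_{j=1}^N\E\bigl[\1\{V_j\le G_j\}-G_j\bigr]=a.
\]
Call a day \emph{good} if \(|\widehat h-\E\widehat h|\le\gamma a/100\) and
\(|\widehat a-a|\le a/100\). By Hoeffding's inequality, a day is bad with
probability at most \(4\exp(-cKa^2)\le\tau\).

Define the constant \(\bar h=-(\E\widehat h+\gamma a/4)/3\), which lies in
\((0,\eta)\). The definition of \(h_0\) gives
\begin{align*}
w_0(\bar h-h_0)&=\bar h+\sum_{i\ne0}w_i(d_i-\bar h)\\
&=\frac{\gamma a}{4}\Bigl(\vartheta-\frac14\Bigr)
+\frac{\widehat h-\E\widehat h+\vartheta\gamma(\widehat a-a)}4
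+\sum_{\mathcal S}(w_i-\pi_i)(d_i-\bar h)+w_*(h_*-\bar h).
\end{align*}
On a good day, the absolute values of the last three terms sum to at most
\[
\frac{3\gamma a}{800}+\frac{\epsilon\eta}{2}+\frac{3\pi_*h_*}{2}
=\frac{19\gamma a}{800}<\frac{\gamma a}{16}.
\]
The expression is affine in \(\vartheta\), negative at \(0\), and positive at
\(1/2\). On good days we choose its root, so that \(h_0=\bar h\). On bad days
we take \(\vartheta=0\).

\emph{Step 7: expected variation.}
Since \(x\) is Lipschitz near \(p\), it suffices to bound the variation of the
offsets \(h_i\) along the hidden path. Replacing \(h_0\) by \(\bar h\) changes
this variation by at most \(2\eta\) per bad day, hence by at most
\(2\eta\tau n\) in expectation. The first and last offsets have expected
absolute value at most \(\eta+\tfrac32\pi_*h_*\le C\tau n\). It remains to
bound advances and repairs.

State \((k,j,g)\) advances with probability \(\gamma\). Its offset then moves
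by \(\gamma|g_{j+1}-g_j|\), or by at most \(\gamma\) if \(j=N\). Also,
\(\E w_{(k,j,g)}\le2\,\Pp(G=g)/(4KN)\) and \(\TV(g)\le1\). The expected daily
cost of advances is therefore at most \(\gamma^2/N=\tau\).

For repairs of strip states, use the potential
\(\Phi=\sum_{\mathcal S}(w_i-\pi_i)^2/\pi_i\), with \(0/0=0\). It starts at
zero. An observation replaces \((w_i,\pi_i)\) by
\((w_i\ell_i,\pi_i\tilde\rho_i)\), and the \(i\)th term becomes
\(\tilde\rho_i(w_i-\pi_i+w_i\zeta_i)^2/\pi_i\). Given the public history,
\(\tilde\rho_i\) has mean one, \(\zeta_i\) has mean zero, and
\(\tilde\rho_i\zeta_i=\zeta_i\). Since \(|\zeta_i|\le C\eta\), the expected
increase of \(\Phi\) is at most
\(C\eta^2\sum_{\mathcal S}w_i^2/\pi_i\le C\eta^2\).

An advance applies the same Markov kernel to both vectors, so it does not
increase \(\Phi\), by the Cauchy--Schwarz inequality. A repair that moves mass
\(m\) lowers \(\Phi\) by at least \(\epsilon m\), and this mass moves a
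distance at most \(2\eta\). By \eqref{eq:orders}, the expected total cost of
these repairs is at most
\[
\frac{Cn\eta^3}{\epsilon}\le\frac{Cn\eta^4}{\gamma a}\le Cn\tau^{5/4}.
\]

For state \(*\), use the potential \((w_*-\pi_*)^2/\pi_*\) in the same way.
Its expected daily increase is at most \(C\pi_*h_*^2\). A repair of mass \(m\)
lowers it by at least \(m/2\), and the mass moves a distance at most \(h_*\).
The expected total cost is at most \(Cn\pi_*h_*^3\le C\tau n\). This proves
(iii).
\end{proof}

\subsection{The lower bounds}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Apply Lemma~\ref{lem:epoch} with \(\tau\) a small constant multiple of
\(\nu\), so that \(\E\mathcal V\le\nu n/2\). Then
\(\delta_\tau\asymp\delta_\nu\). By part (ii) of the lemma,
\(\mathcal V\le\bar v:=C\nu^{-5/16}\), and all the VaR values lie in
\((\underline z,r)\) for small \(\nu\).

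Let \(F^\circ\) be the law of \(x(U)\) when \(U\) has density
\(1-\Delta\chi\). By \eqref{eq:tilts}, its VaR is \(z_0\) and its ES is \(r\).
It is equivalent to \(F\), and their Kullback--Leibler divergence is at most
\(C\Delta^2\).

Fix an integer \(t_0>n\). Generate \(t_0\) iid residuals from \(F^\circ\),
followed by independent copies of the construction in Lemma~\ref{lem:epoch}.
Now let \(\omega\) collect the auxiliary variables of all copies, and let
\(\mathcal V_1,\mathcal V_2,\ldots\) be their variations. The residual
sequence has law \((F^\circ)^{\otimes t_0}\otimes F^{\otimes\infty}\). By
Pinsker's inequality, this law is within total variation distance
\(C\Delta\sqrt{t_0}\) of \(\Pp_F\).

Let \(E\) be the event that
\(\sum_{j\le k}(\mathcal V_j-\nu n)>\nu(t_0-n)\) for some \(k\). Outside
\(E\), the VaR path is feasible at all times. Indeed, during copy \(k\) its
variation is at most
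\(\sum_{j\le k}\mathcal V_j\le\nu\{t_0+(k-1)n\}\). Since \(e^y\le1+2y\) on
\([0,1]\), the process \(\exp\{\sum_{j\le k}(\mathcal V_j-\nu n)/\bar v\}\) is
a supermartingale. Ville's inequality gives
\begin{equation}
\label{eq:E}
\Pp(E)\le\exp\{-\nu(t_0-n)/\bar v\}.
\end{equation}

Modify the sequence as follows. On the first day when the new VaR would make
the path infeasible, keep the preceding day's conditional distribution, and
use it from then on. Given \(\omega\), this decision depends only on earlier
residuals. The conditional law \(P_\omega\) of the modified sequence therefore
belongs to \(H_0(\nu)\) for almost every \(\omega\). The two sequences agree
outside \(E\). Hence every event \(A\) satisfies
\[
\Pp_F(A)\le\E[P_\omega(A)]+\Pp(E)+C\Delta\sqrt{t_0}.
\]
With \(t_0=\lceil\nu^{-11/8}\rceil\), the last two terms sum to at most
\[
\exp(-c\nu^{-1/16})+C\nu^{1/16}\{\log(1/\nu)\}^{3/8}\le\nu^{1/20}
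\]
for small \(\nu\). This proves (i).

For (ii), let \(A\) be the event that a given e-process is unbounded, and let
\(t_0>n\) be arbitrary. Every null law gives \(A\) probability zero, so
\(\Pp(A\setminus E)=0\) for the unmodified sequence. Now change the law of the
first \(t_0\) residuals from \(F^\circ\) to \(F\). This preserves null sets.
It also preserves \(\Pp(E)\), because \(E\) depends only on the later,
independent copies. Thus \(\Pp_F(A)\le\Pp(E)\). Letting \(t_0\to\infty\) in
\eqref{eq:E} gives \(\Pp_F(A)=0\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:products}]
Repeat the construction in Lemma~\ref{lem:epoch} with only the states \(0\)
and \(*\), and with
\[
h_*=\tau^{1/3},\qquad\pi_*=1/4,\qquad n=\lceil\tau^{-2/3}\rceil.
\]
There are no strips, marks or advances. We have \(w_0\ge5/8\), and both
densities are \(1+O(h_*)\), so the repairs are well defined. Assume
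\(\Delta\le\pi_*\Gamma/2\), a bound of order \(\tau^{2/3}\).

Define a candidate path by \(z_t=x(p+h_*)\) in state \(*\) and \(z_t=z_0\) in
state \(0\). The second value need not be the true VaR. Nevertheless,
\eqref{eq:score} and \eqref{eq:star} show that \(\phi_{z_t}(Z_t)\) has
conditional mean at most \(r\). Thus \(e_p^{\mathrm{ES}}(Z_t,r,z_t)\) has
conditional mean at most one. The candidate changes only at repairs, so the
last calculation in Step~7 gives
\(\E\mathcal V\le Ch_*+Cnh_*^3\le C\tau n\).

Take \(\tau\) to be a small constant multiple of \(\nu\), so that
\(\E\mathcal V\le\nu n/2\). As in the preceding proof, start with \(t_0\) days
from \(F^\circ\), using the candidate \(z_0\), and append independent copies.
The ES betting product along the candidate path is a nonnegative
supermartingale, so it is almost surely bounded. Outside the event \(E\), the
path is feasible, and this product dominates \(\widetilde M_t(\lambda)\).
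Inequality \eqref{eq:E} holds with \(\bar v=Cnh_*\). Changing the first
\(t_0\) laws to \(F\) and letting \(t_0\to\infty\), as before, completes the
proof.
\end{proof}

\end{document}
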